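\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Fcap}{\mathbb{F}_{\mathrm{cap}}}
\newcommand{\Finf}{\mathbb{F}_{\infty}}
\newcommand{\capt}{\mathrm{capt}}
\newcommand{\esc}{\mathrm{esc}}

\title{Dynamic Boundary Guarding Away from the Deadline:\\
Asymptotic Optimality in Long Environments for Every Target Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targets arrive at Poisson rate $\lambda$, uniformly on one edge of a
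rectangle of width $W$ and length $L$, and cross it at speed $v$. A
unit speed vehicle tries to capture them before they reach the
opposite edge, the deadline. For $v\geq1$, Smith, Bopardikar and Bullo
gave a policy that is within a factor $1-vW/L$ of the best non-causal
motion along the deadline. For every $v>0$, we give a causal policy
that is within a factor $1-CvW/L$ of the best non-causal motion in the
whole rectangle. The constant $C$ is large. It depends only on $v$ when
$v>1$, and on $v$ and $\lambda W$ otherwise. We then examine two cases.
When $v\geq1$ and $L$ is large enough, the new policy strictly
outperforms every motion along the deadline, which disproves the
earlier claim that such motion is optimal. For $v\geq2$, leaving the
deadline is worth exactly as much, in the limit $L\to\infty$, as
multiplying the speed of a deadline vehicle by $v/\sqrt{v^2-1}$. When
$v\to0$ and $v^3\lambda\to0$ in a fixed rectangle, the policy is
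asymptotically optimal, where the earlier guarantee was a factor of
about $1.42$.
\end{abstract}

\section{Introduction}

A robot that protects a perimeter must choose which moving targets to
pursue while further targets keep appearing. Smith, Bopardikar and
Bullo~\cite{SBB} modeled this task with a unit speed vehicle in a
$W\times L$ rectangle. Targets, also called demands, arrive at rate
$\lambda$ and move at speed $v$ towards a deadline. The objective is
the long-run fraction $\Fcap$ of demands captured. Their main
result~\cite[Theorem~IV.6]{SBB} compares the causal Longest Path (LP)
policy with its non-causal version (NCLP): for $v\geq1$,
\begin{equation}\label{eq:old}
\Fcap(\mathrm{LP})\geq\Big(1-\frac{vW}{L}\Big)\Fcap(\mathrm{NCLP}).
\end{equation}
Both policies keep the vehicle on the deadline. For $v<1$ they give a
different policy, with a stated factor of about $1.42$ from the optimum
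as $v\to0^+$ and $\lambda\to+\infty$.

Shortest paths through translating points were studied in~\cite{HN},
and the stability of serving all translating demands in~\cite{BSBH}.
Later work obtained bounds of the type~\eqref{eq:old} for demands with
exact service times~\cite{BSB} and for a vehicle confined to a circular
perimeter~\cite{BB}. The authors of~\cite{BB} note that this
confinement may be suboptimal for their slow targets; at high arrival
rates they obtain a constant factor of optimality. Receding horizon
planning in Poisson reward fields is analyzed in~\cite{MK}. Motion
along the deadline amounts to the Ulam--Hammersley longest chain
problem~\cite{AD} in a strip, for which see~\cite{DJP}. We know of no
earlier policy that is proved to approach the unrestricted optimum of
the problem in~\cite{SBB}.

\paragraph*{Contributions}
We strengthen~\eqref{eq:old} by enlarging its benchmark to all motions
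in the rectangle and by removing its restriction on $v$. We define a
number $\Finf$, independent of $L$, that bounds the capture fraction of
every policy, causal or not. We then introduce the causal Terminal Cost
(TC) policy and prove that, for every $v>0$ and $L>CvW$,
\[
\Fcap(\mathrm{TC})\geq\Big(1-C\,\frac{vW}{L}\Big)\Finf .
\]
For $v>1$ the constant is $C=10^6v^2/(v^2-1)$, whatever the arrival
rate. For $v\leq1$ it also depends on $\lambda W$.

The new benchmark is strictly larger: $\Finf>\Fcap(\mathrm{NCLP})$ for
all $v\geq1$ and $\lambda,W>0$. At $v=1$ the gain exceeds $18\%$ when
$\lambda W$ is large. Hence the LP policy is not optimal as
$L\to+\infty$, contrary to the conclusion drawn in~\cite{SBB}. For
$v\geq2$ we identify $\Finf$ exactly in terms of the deadline problem.
For slow demands we replace the factor $1.42$ by $1$, provided that
$v^3\lambda\to0$. Because $C$ is large, our main bound exceeds
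\eqref{eq:old} only when $L/(vW)$ is large. For $v\geq2$ we therefore
also give a bound of order $\sqrt{vW/L}$ with a small constant.

The policy treats the height of the vehicle as a store of time and puts
a price on it. This follows the drift-plus-penalty method for finite
energy storage~\cite{HuN}; nonlinear prices appear in~\cite{KQ}. The
added difficulty here is that each replanning step loses captures. A
linear price then leads to a loss of order $\sqrt{vW/L}$, and we reach
order $vW/L$ by adapting the price to the level sets of the dual
function.

Section~\ref{sec:form} states the model, and Section~\ref{sec:prelim}
studies priced paths. Section~\ref{sec:policy} contains the upper bound,
the policy and the main theorem. Sections~\ref{sec:fast}
and~\ref{sec:slow} treat fast and slow demands.

\section{Problem Formulation}\label{sec:form}

We use the model of~\cite{SBB}. The vehicle has position
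$(X(t),Y(t))\in[0,W]\times[0,L]$ and speed at most one. From time $0$
on, demands appear at the times of a Poisson process of rate $\lambda$,
at independent uniform points of $[0,W]\times\{0\}$. They move in the
positive $y$-direction at speed $v>0$. A demand is captured if the
vehicle meets it, and otherwise escapes through the deadline
$[0,W]\times\{L\}$.

\paragraph*{Causal and Non-causal Policies}
A causal policy chooses the motion from the parameters
$v,\lambda,W,L$ and the arrivals so far. A non-causal policy may also
use all future arrivals.

\paragraph*{Problem Statement}
Let $n_\capt(t)$ and $n_\esc(t)$ count the captures and escapes up to
time $t$. We seek a causal policy $P$ with the largest capture fraction
\begin{equation}\label{eq:F}
\Fcap(P):=\limsup_{t\to+\infty}
\E\Big[\frac{n_\capt(t)}{n_\capt(t)+n_\esc(t)}\Big]
=\limsup_{t\to+\infty}\frac{\E[n_\capt(t)]}{\lambda t}.
\end{equation}
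The two expressions agree because a demand stays for at most $T:=L/v$
time units, so that $(n_\capt(t)+n_\esc(t))/(\lambda t)\to1$ in mean.

\begin{remark}[Leaving the deadline]\label{rem:example}
Lemmas~IV.3 and~IV.5 of~\cite{SBB} assert that for $v\geq1$ nothing is
gained by leaving the deadline. They take $v|X-x|\leq Y-y$ to be
necessary for reaching a demand at $(x,y)$, which can fail when $Y<L$.
Let $v=1$, $W=4$, $L=8$, and start the vehicle at $(0,8)$. Let demands
arrive at $x=0$ at time $0$ and at $x=4$ at time $2$. A vehicle on the
deadline captures only one of them. A free vehicle meets the first at
$(0,4)$ at time $4$, and the second at $(4,7)$ at time $9$. This does
not contradict~\eqref{eq:old}, which compares two deadline policies.
\end{remark}

\section{Preliminary Combinatorial Results}\label{sec:prelim}

In this section we pass to coordinates in which the demands are at
rest, and we study paths that pay a price for the time they use.

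\subsection{Labels and Plans}

The \emph{label} of a demand is its arrival time $u$. The pairs $(x,u)$
form a Poisson process of intensity $\lambda/W$, which for the analysis
we extend to $[0,W]\times\mathbb{R}$. Let $N_I$ be the number of demands
with label in an interval $I$. The vehicle has \emph{lag} $z:=Y/v$ and
label $u:=t-z$. It meets a demand when their coordinates $(x,u)$ agree.
It is in the rectangle when $0\leq z\leq T$, and it has seen all demands
with label at most $u+z$. Its speed limit reads
\begin{equation}\label{eq:cone}
\Delta x^2+v^2(\Delta t-\Delta u)^2\leq\Delta t^2,\qquad\Delta t\geq0.
\end{equation}
This defines a closed convex cone. For $v\geq1$ it forces $\Delta u\geq0$.

\begin{definition}[Plan]
A plan on $I=[u_0,u_1]$ is a motion in $[0,W]\times I$ that
obeys~\eqref{eq:cone}, starts at label $u_0$ and ends at label $u_1$.
No constraint is placed on the lag. Its \emph{reward} $R$ is the number
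of demands it visits. Its \emph{excess} $\xi$ is its duration minus
$|I|$, which is the net increase of the lag.
\end{definition}

Motion at constant height has zero excess. Every plan has
$\xi\geq-|I|/(1+v)$, with equality for \emph{descent}, by which we mean
motion at unit speed in the negative $y$-direction. By convexity we may
take plans to be polygonal. A plan with $\xi<0$ can be \emph{slowed} to
any excess in $[\xi,0]$ without changing its route. Indeed, a segment
with $\Delta t<\Delta u$ has $|\Delta x|<\Delta u$, so every duration
between $\Delta t$ and $\Delta u$ is feasible for it.

For a price $\mu\geq0$, define
\[
G_I(\mu):=\max\{R-\mu\xi:\text{ plans on }I\}.
\]
By compactness, each feasible ordered list of demands has a plan of
least excess. Thus $G_I$ is a maximum of finitely many affine functions.
It increases with $I$, since a plan can be extended by standing still.
For $\delta\geq0$ we have
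\begin{equation}\label{eq:basic}
\begin{gathered}
\frac{\mu|I|}{1+v}\leq G_I(\mu)\leq N_I+\frac{\mu|I|}{1+v},\\
G_I(\mu+\delta)\leq G_I(\mu)+\frac{\delta|I|}{1+v},\qquad
G_I(2\mu)\leq2G_I(\mu).
\end{gathered}
\end{equation}

\subsection{Cutting and Joining Plans}

Let $\omega:=0$ if $v\geq1$, and $\omega:=4W/\sqrt{1-v^2}$ if $v<1$.

\begin{lemma}[Cutting and joining]\label{lem:cut}
For $u_0\leq u_1\leq u_2$, at any price $\mu\geq0$,
\begin{align}
G_{[u_0,u_2]}&\leq G_{[u_0,u_1]}+G_{[u_1,u_2]}+\mu\omega,\label{eq:cut}\\
G_{[u_0,u_2]}&\geq G_{[u_0,u_1]}+G_{[u_1+W,u_2]}
\quad\text{if }u_1+W\leq u_2.\label{eq:join}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:join}, connect two plans by $W$ time units of motion at
constant height. If $v\geq1$, the label is nondecreasing, and
\eqref{eq:cut} follows by cutting a plan at label $u_1$.

Let $v<1$ and $u_0<u_1<u_2$. Solving~\eqref{eq:cone} shows, as
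in~\cite{HN}, that the least time for a displacement is
\begin{equation}\label{eq:norm}
\|(\Delta x,\Delta u)\|-\frac{v^2\Delta u}{1-v^2},\qquad
\|(x,u)\|:=\frac{\sqrt{(1-v^2)x^2+v^2u^2}}{1-v^2}.
\end{equation}
The linear term telescopes, so it suffices to control lengths in this
norm. We use the patching argument of Karp~\cite{Karp}. Take the pieces
of a plan that lie in $\{u\leq u_1\}$ and add the segment
$[0,W]\times\{u_1\}$, of length $\omega/4$. The resulting graph is
connected. Its vertices of odd degree are the starting point and an odd
number of points on the segment. Pair the latter consecutively, leaving
out the last, and double the segment between the members of each pair.
An Euler trail now gives a plan on $[u_0,u_1]$, with added length at
most $\omega/2$. The same construction applies to the remaining pieces,
and together the two plans visit every demand of the original one.
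\end{proof}

Write $g_\ell(\mu):=\E[G_{[0,\ell]}(\mu)]$, and let $\|\cdot\|_2$ denote
the root mean square of a random variable.

\begin{lemma}[Priced rate]\label{lem:rate}
The limit $\Lambda(\mu):=\lim_{\ell\to\infty}g_\ell(\mu)/\ell$ exists,
and it is convex and continuous on $[0,\infty)$. For all $\ell\geq0$ and
$u_0\leq u_1\leq u_2$, at price $\mu$,
\begin{gather}
-2\omega\Lambda(\mu)\leq g_\ell(\mu)-\ell\Lambda(\mu)\leq W\Lambda(\mu),
\label{eq:mean}\\
\big\|G_{[u_0,u_2]}-G_{[u_0,u_1]}-G_{[u_1,u_2]}\big\|_2
\leq2(W+\omega)\Lambda(\mu).\label{eq:defect}
\end{gather}
\end{lemma}

\begin{proof}
By~\eqref{eq:cut}, the locally bounded function $g_\ell+\mu\omega$ is
subadditive in $\ell$. So the limit exists and
$g_\ell\geq\ell\Lambda-\mu\omega$. If $\omega>0$, then $v<1$ and
$\mu\leq2\Lambda$ by~\eqref{eq:basic}. By~\eqref{eq:join},
$g_{k(\ell+W)}\geq kg_\ell$ for all integers $k\geq1$, so
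$g_\ell\leq(\ell+W)\Lambda$. This proves~\eqref{eq:mean}. The
convergence is therefore locally uniform in $\mu$, which gives convexity
and continuity.

Let $G^-:=G_{[u_1-W,u_1]}$ and $G^+:=G_{[u_1,u_1+W]}$. The difference
in~\eqref{eq:defect} is at most $\mu\omega$. It is at least
$-G^+-\mu\omega$: cut $[u_1,u_2]$ at $u_1+W$ and
apply~\eqref{eq:join}, or use monotonicity if $u_2<u_1+W$. Likewise it
is at least $-G^--\mu\omega$. By independence,
\[
\E[\min\{G^-,G^+\}^2]\leq\E[G^-G^+]=g_W^2\leq(2W\Lambda)^2,
\]
and~\eqref{eq:defect} follows.
\end{proof}

Since $\Lambda(\mu)\geq\mu/(1+v)$, the function $\Lambda$ has a largest
minimizer $\mu^*$. Define
\[
m:=\Lambda(\mu^*),\qquad\Finf:=m/\lambda .
\]
Neither number depends on $L$. We have
\begin{equation}\label{eq:m}
\frac{\lambda}{1+\lambda W}\leq m\leq\Lambda(0)\leq\lambda .
\end{equation}
For the first inequality, stay at constant height and, after each
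capture, pursue the first demand whose label is larger by at least $W$.

\subsection{The Excess of an Optimal Plan}

Put $\lambda':=\lambda+1/W$, and define $M$ and $\zeta$ by
\[
\begin{array}{lll}
v>1:& M=v^2/(v^2-1), & \zeta=0,\\[2pt]
v=1:& M=1+\zeta\lambda', & \zeta=4/\mu^*,\\[2pt]
v<1:& M=3\sqrt{1+v\lambda W}/(1-v^2),\quad & \zeta=W/(k_0\sqrt{1-v^2}),
\end{array}
\]
where $k_0$ is the least odd integer not below $\sqrt{\lambda'W/v}$.
The next proof shows that $\mu^*>0$ when $v=1$. In every case $M\geq1$
and $\zeta\lambda'\leq M$.

\begin{lemma}[Excess bound]\label{lem:excess}
Let $Z_I:=M|I|+\zeta N_I+\omega$, and let $\mu>0$ satisfy
$\mu\geq\mu^*/4$. Every plan attaining $G_I(\mu)$ has $|\xi|\leq Z_I$.
Moreover, $|G_I(\nu)-G_I(\mu)|\leq|\mu-\nu|Z_I$ for all $\nu\geq0$.
\end{lemma}

\begin{proof}
It suffices to prove that $G_I(0)-G_I(\mu)\leq\mu Z_I$. By convexity
and~\eqref{eq:basic}, all secant slopes of $G_I$ at $\mu$, and the
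subgradient $-\xi$, then lie in $[-Z_I,|I|]$.

If $v>1$, then $\Delta t^2-v^2(\Delta t-\Delta u)^2$ is largest at
$\Delta t=M\Delta u$. So every feasible route, including one with reward
$G_I(0)$, can be followed in time $M|I|$.

If $v<1$, we use the strip tour of Few~\cite{Few}. Divide $[0,W]$ into
$k_0$ equal columns and sweep them in alternating directions, visiting
all demands of each column in order of label. The total variation of $u$
is $k_0|I|$, and that of $x$ is at most $W+N_IW/k_0$. Since
$k_0\leq3\sqrt{\lambda'W/v}$, the duration is at most $Z_I$
by~\eqref{eq:norm}.

If $v=1$ and $\mu^*>0$, then $G_I(0)-G_I(\mu)\leq N_I\leq\mu\zeta N_I$.
It remains to show that $\mu^*>0$. Every displacement with $\Delta u>0$
is feasible, in least time $(\Delta x^2+\Delta u^2)/(2\Delta u)$. Hence
$\Lambda(0)=\lambda$. Group the demands into disjoint consecutive pairs,
and let $c_i$ be the least time between the members of pair $i$. The
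$c_i$ are i.i.d. They have infinite mean, because $\Delta u$ is
exponential and independent of $\Delta x$. A plan either misses a member
of pair $i$ or spends at least $c_i$ between the two, so
\[
G_I(\mu)\leq N_I+\mu|I|-\sum_{i\leq N_I/2}\min\{1,\mu c_i\}.
\]
Thus $\Lambda(\mu)\leq\lambda+\mu-(\lambda\mu/2)\,\E[\min\{1/\mu,c_1\}]$,
which is less than $\lambda$ for small $\mu>0$.
\end{proof}

\section{A Policy for Every Demand Speed}\label{sec:policy}

We first show that $\Finf$ bounds all policies. We then state and
analyze a causal policy that approaches it.

\subsection{Capture Fraction Upper Bound}

\begin{theorem}[Upper bound for all policies]\label{thm:upper}
For all $v,\lambda,W,L>0$ and every causal or non-causal policy $P$, we
have $\Fcap(P)\leq\Finf$.
\end{theorem}

\begin{proof}
Up to time $t$ the label of the vehicle stays in $[-T,t]$. Standing
still before and after this motion turns it into a plan on $[-T,t]$
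with excess $z(t)-z(0)\leq T$. Hence
$n_\capt(t)\leq G_{[-T,t]}(\mu^*)+\mu^*T$. Now use~\eqref{eq:F}.
\end{proof}

\subsection{The Terminal Cost Policy}

Set
\[
w:=W+\omega+\zeta,\qquad C:=10^6Mw/W,\qquad s:=4mw,\qquad h:=19200Ms,
\]
and assume that $L>CvW$. Then $\eta_0:=6h/T$ satisfies
\begin{equation}\label{eq:eta0}
2\eta_0/m=921600\,Mw/T\leq CvW/L<1.
\end{equation}
At prices with $\Lambda(\mu)\leq2m$, the errors in~\eqref{eq:mean}
and~\eqref{eq:defect} are at most $s$.

For $\eta\geq0$ write
\[
[\alpha(\eta),\beta(\eta)]:=\{\mu\geq0:\Lambda(\mu)\leq m+\eta\},
\qquad r(\eta):=\beta(\eta)-\alpha(\eta).
\]
Because $\Lambda$ is convex, the functions $\beta$, $-\alpha$ and $r$
are concave and nondecreasing. From~\eqref{eq:basic},
\begin{equation}\label{eq:r}
(1+v)\eta\leq r(\eta)\leq\beta(\eta)\leq(1+v)(m+\eta),
\qquad\beta(m)\geq2\mu^*.
\end{equation}
For a lag $z\in(T/2,T)$, let
\[
b(z):=\min\{z-T/2,\;T/6,\;T-z\},\qquad\eta(z):=h/b(z).
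\]
With $\alpha$ and $\beta$ evaluated at $\eta(z)$, define
\[
p(z):=\begin{cases}
2\alpha-\beta,& T/2<z\leq2T/3\quad\text{(lower zone)},\\
2\beta-\alpha,& 5T/6\leq z<T\quad\text{(upper zone)}.
\end{cases}
\]
In the middle zone $[2T/3,5T/6]$, where $\eta(z)=\eta_0$, interpolate
linearly. The function $p$ is continuous and nondecreasing, and
$p(5T/6)>0$. By~\eqref{eq:r}, $p(T/2+h/m)=2\alpha(m)-\beta(m)\leq0$. So
$p$ has a zero $z_0\in[T/2+h/m,5T/6]$. Put $z_1:=T-h/(2m)$, and define
the \emph{terminal cost}
\[
\Psi(z):=\int_{z_0}^z\max\{p(z'),0\}\,dz'.
\]

\medskip\hrule\smallskip
\noindent\textbf{The Terminal Cost (TC) policy}\\
\textbf{Assumes:} The vehicle has lag $z\in[z_0,z_1]$ and label $u\geq0$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $\ell:=b(z)/(128M)$ and $I:=[u+W,u+W+\ell]$.
\item Among the plans on $I$ with $\xi\leq\min\{b(z)/32,\,z_1-z\}$,
choose one that maximizes $J:=R-\Psi(z+\xi)+\Psi(z)$.
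\item If $z+\xi<z_0$, slow the plan until $z+\xi=z_0$.
\item Spend $W$ time units at constant height moving to the start of the
plan, and execute it.
\item Update $z$ and $u$, and go to step 1.
\end{enumerate}
\hrule\medskip

The assumption can be met after a deterministic initial motion, and each
iteration preserves it. On $[z_0,z_1]$ we have $b\geq h/(2m)$, so
$\ell\geq300w$. The policy is causal, since $W+\ell\leq T/2\leq z$.
During a plan the lag stays in $[z-\ell,z+\ell+\xi]\subset[0,T]$. Step~3
does not change $J$, because $\Psi$ vanishes below $z_0$.

For step~2 it is enough to know the least excess for each reward. When
$v\geq1$, dynamic programming over the last demand and the reward finds
these in $O(N_I^3)$ operations. For $v<1$ we make no claim of
efficiency. The function $\Psi$ is deterministic and is fixed in
advance.

\begin{lemma}[Gain in one iteration]\label{lem:gain}
For every fixed $z\in[z_0,z_1]$, the plan chosen in step~2 satisfies
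\[
\E[J]\geq(m-2\eta_0)(\ell+W).
\]
\end{lemma}

\begin{proof}
Write $b,\eta,p$ for the values at $z$, and $\alpha,\beta,r$ for the
values at $\eta$.

Suppose first that $\eta>m$. Then $z$ is in the upper zone and $b<T/12$.
The interval $[z-\ell,z]$ also lies in that zone, and on it
$\eta(\cdot)\geq3m/4$. Since $2\beta-\alpha\geq2r$,
equation~\eqref{eq:r} gives $p(\cdot)\geq\frac32(1+v)m$ there. Descent
therefore achieves $J\geq\frac32m\ell\geq m(\ell+W)$. From now on let
$\eta\leq m$.

\emph{Step 1: Two prices.}
We have $p\geq0$ and $p\in[\alpha-r,\beta+r]$. Let $\nu$ be an endpoint
of $[\alpha,\beta]$ farthest from $p$, and set
\[
\mu:=(p+\nu)/2,\qquad d:=\mu-\nu=p-\mu .
\]
Then $r/4\leq|d|\leq r$ and $\mu\in[\alpha,\beta]$. In particular,
$\Lambda\leq2m$ at both $\mu$ and $\nu$. Either $\nu=\beta$ or
$p\geq\beta/2$, so $\mu\geq\beta/4$ and Lemma~\ref{lem:excess} applies.

In the upper zone $\mu=\beta$, and in the lower zone $\mu=\alpha>0$. In
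both cases $\Lambda(\mu)=m+\eta$. In the middle zone $\Lambda(\mu)\geq m$
and $\eta=\eta_0$. Hence, in all three zones,
\begin{equation}\label{eq:gain}
2\Lambda(\mu)-\Lambda(\nu)\geq m+\eta-2\eta_0 .
\end{equation}

\emph{Step 2: Curvature of $\Psi$.}
At a lag within $b/2$ of $z$, the corresponding values satisfy
$\tilde b\geq b/2$ and $\tilde\eta\leq2\eta$. Concavity gives
$\tilde\eta\,r'(\tilde\eta)\leq r(\tilde\eta)\leq2r$. In the outer zones
the slope of $p(\cdot)$ at such a lag is thus, almost everywhere, at
most $2r'(\tilde\eta)\tilde\eta/\tilde b\leq8r/b$. In the middle zone it
is $3r(\eta_0)/(T/6)\leq3r/b$. Therefore
\begin{equation}\label{eq:taylor}
\Psi(z+\xi)-\Psi(z)\leq p\xi+4r\xi^2/b\qquad\text{for }|\xi|\leq b/2.
\end{equation}

\emph{Step 3: A test plan.}
Let $D:=G_I(\nu)-G_I(\mu)$ and $A:=D/d$. Let $\mathcal{B}$ be the event
$N_I>2\lambda'\ell$. Outside $\mathcal{B}$ we have
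$Z_I\leq3M\ell+\omega\leq4M\ell=b/32$. Take a plan attaining $G_I(\mu)$.
By Lemma~\ref{lem:excess}, both $|\xi|$ and $|A|$ are at most $b/32$.
This plan is allowed in step~2 of the policy, because $b\geq h/m$ gives
$z_1-z\geq b/2$.

Evaluating the plan at price $\nu$ gives $D\geq d\xi$. Consequently
\[
-d\xi=-D+|d|\,|A-\xi|,\qquad
\xi^2\leq A^2+\frac{b}{16}|A-\xi|.
\]
By~\eqref{eq:taylor}, $J\geq G_I(\mu)-d\xi-4r\xi^2/b$. Since
$|d|\geq r/4$, the terms in $|A-\xi|$ have a nonnegative sum, and
$A^2\leq16D^2/r^2$. On $\mathcal{B}$, standing still gives $J\geq0$. In
either case,
\begin{equation}\label{eq:path}
J\geq2G_I(\mu)-G_I(\nu)-\frac{64D^2}{rb}
-2G_I(\mu)\mathbf{1}_{\mathcal{B}}.
\end{equation}

\emph{Step 4: The variance of $D$.}
We use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM} in the
following form. If $D$ is a square-integrable function of independent
inputs, and $D^{(j)}$ is a function of all inputs but the $j$th, then
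$\operatorname{Var}D\leq\sum_j\|D-D^{(j)}\|_2^2$.

By~\eqref{eq:r}, $rb\geq h$. Divide $I$ into
$k:=\lceil rM\ell/s\rceil\leq rb/(64s)$ equal intervals $I_j$, and let
$D_j:=G_{I_j}(\nu)-G_{I_j}(\mu)$. Since
$\|N_{I_j}\|_2\leq\lambda\ell/k+1$, Lemma~\ref{lem:excess} gives
\[
\|D_j\|_2\leq2rM\ell/k+r(\zeta+\omega)\leq3s.
\]
Here we used that $\zeta+\omega=0$ if $v>1$, and that $r\leq4m$ if
$v\leq1$. Let $D^{(j)}$ be the sum of the analogous differences for the
part of $I$ before $I_j$ and the part after it. Applying
\eqref{eq:defect} at two cuts and two prices yields
$\|D-D^{(j)}-D_j\|_2\leq4s$. Thus
\[
\operatorname{Var}D\leq49ks^2\leq rbs.
\]
Moreover $\eta\ell=150s$, so~\eqref{eq:mean} gives
$|\E[D]|\leq\eta\ell+2s=152s$. Since $rb\geq19200s$,
\begin{equation}\label{eq:second}
\frac{64\,\E[D^2]}{rb}\leq64s+\frac{64\cdot152^2}{19200}\,s\leq142s.
\end{equation}

\emph{Step 5: Taking expectations.}
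On $\mathcal{B}$, equations~\eqref{eq:basic} and~\eqref{eq:m} give
$G_I(\mu)\leq N_I+2m\ell\leq2N_I$. As $N_I$ is Poisson and $\ell\geq W$,
Chebyshev's inequality and~\eqref{eq:m} give
\[
\E[N_I\mathbf{1}_{\mathcal{B}}]
=\lambda\ell\,\prob[N_I+1>2\lambda'\ell]
\leq\lambda\ell\,\prob[N_I-\lambda\ell>\lambda'\ell]
\leq(\lambda/\lambda')^2\leq mW.
\]
So the last term of~\eqref{eq:path} costs at most $4mW\leq s$ in
expectation. By~\eqref{eq:mean} and~\eqref{eq:gain},
\[
\E[2G_I(\mu)-G_I(\nu)]\geq(m-2\eta_0)\ell+150s-3s.
\]
Combining these bounds with~\eqref{eq:second} gives
$\E[J]\geq(m-2\eta_0)\ell+4s$. Since $4s\geq mW$, the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}[Asymptotic optimality of the TC policy]\label{thm:main}
For all $v,\lambda,W>0$ and $L>CvW$, and for every causal or non-causal
policy $P$,
\[
\Fcap(\mathrm{TC})\geq\Big(1-C\,\frac{vW}{L}\Big)\Finf
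\geq\Big(1-C\,\frac{vW}{L}\Big)\Fcap(P).
\]
If $v>1$, then $C=10^6v^2/(v^2-1)$. If $v=1$, then $C$ is finite and
depends only on $\lambda W$. If $v<1$, then
$C\leq2\cdot10^7\sqrt{1+v\lambda W}/(1-v^2)^{3/2}$.
\end{theorem}

\begin{proof}
The label $u$ at the start of an iteration is a stopping time for the
arrival process, and the decisions so far have used only demands with
label at most $u$. Hence Lemma~\ref{lem:gain} holds conditionally on
those demands. The iteration advances the label by $\ell+W\in[W,T]$.

Sum the conditional inequalities over the iterations that start at a
label below $t-2T$. Their number is bounded for fixed $t$, they all
finish by time $t$, and together they advance the label by $t-O(1)$. The
terms in $\Psi$ telescope, and $\Psi$ is bounded on $[z_0,z_1]$. Thus
\[
\E[n_\capt(t)]\geq(m-2\eta_0)t-O(1)\qquad\text{as }t\to+\infty.
\]
The inequalities now follow from~\eqref{eq:F}, \eqref{eq:eta0} and
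Theorem~\ref{thm:upper}. For the values of $C$, note that $w=W$ if $v>1$
and $w\leq6W/\sqrt{1-v^2}$ if $v<1$. If $v=1$, rescaling length and time
together shows that $\mu^*W$ depends only on $\lambda W$.
\end{proof}

In particular, the best causal and the best non-causal capture fractions
both converge to $\Finf$ as $L\to+\infty$.

\section{Demand Speed at Least the Vehicle Speed}\label{sec:fast}

We now compare $\Finf$ with the benchmark in~\eqref{eq:old}. We show
that an optimal deadline vehicle is idle for at least half of the time.
A free vehicle can use that time to descend, and then spend the height
on diagonal moves that reach more demands.

\subsection{Longest Chains and Idle Time}

A \emph{$\gamma$-chain} is a sequence of distinct demands in which
consecutive members satisfy $|\Delta x|\leq\gamma\Delta u$. These are
the sequences that a deadline vehicle of speed $\gamma$ can capture. By
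the subadditive ergodic theorem, the largest size of a $\gamma$-chain
with labels in $[0,\ell]$, divided by $\lambda\ell$, converges almost
surely and in mean to a constant. By scaling, the constant is a function
$\Phi(\lambda W/\gamma)$. The NCLP policy follows a longest $1$-chain,
so
\[
\Fcap(\mathrm{LP})\leq\Fcap(\mathrm{NCLP})=\Phi(\lambda W).
\]
Let $U_k$ be the least $\ell$ for which $[0,\ell]$ contains the labels
of a $\gamma$-chain of size $k$.

\begin{lemma}[Idle time]\label{lem:idle}
For all $\gamma>0$ and $k\geq1$, one can choose a $\gamma$-chain of size
$k$ with labels in $[0,U_k]$ whose horizontal variation
$V_k=\sum|\Delta x|$ satisfies
\[
\E[V_k/\gamma]\leq\tfrac12\E[U_k].
\]
Moreover, $U_k/k\to1/(\lambda\Phi(\lambda W/\gamma))$ in mean. The
function $\Phi$ is strictly decreasing, and $\Phi(a)\sim\sqrt{2/a}$ as
$a\to+\infty$.
\end{lemma}

\begin{proof}
Divide $x$ by $W$ and multiply $u$ by $\lambda$. The demands then have
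unit intensity on $[0,1]\times(0,\infty)$, and the chain condition is
$a|\Delta x|\leq\Delta u$, where $a=\lambda W/\gamma$. In these units
the claim is $a\E[V_k]\leq\E[U_k]/2$. Define the Hammersley lines by
$f_0:=0$ and
\[
f_j(x):=\min\{u'+a|x-x'|:(x',u')\text{ is a demand with }u'>f_{j-1}(x')\}.
\]
They are $a$-Lipschitz and increase with $j$. Almost surely, the demands
strictly above $f_{j-1}$ are those that end a chain of size $j$. Hence
$U_k=\min f_k$.

Adding or deleting demands strictly above $f_j$ changes none of
$f_1,\dots,f_j$. So the compact region $S$ on and below $f_j$ is a
stopping set: for compact $K$, the event $S\subset K$ depends only on
the points in $K$. The strong Markov property states that, given a
stopping set and the points in it, the points outside it form a Poisson
process with the original intensity~\cite{Zuyev}. For its use with
Hammersley lines, see~\cite{AD} and~\cite[Proposition~11]{BG}.

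The shear $(x,u)\mapsto(x,u-f_j(x))$ preserves area. Therefore $(f_j)$
has the same law as the sequence defined by
\[
f_j(x)=\min_{(x',e)\in\Pi_j}\{f_{j-1}(x')+e+a|x-x'|\},
\]
where the $\Pi_j$ are independent unit Poisson processes on
$[0,1]\times(0,\infty)$. In this second model,
\begin{equation}\label{eq:layer}
U_k=\min_{(x_j,e_j)\in\Pi_j}
\Big\{\sum_{j=1}^ke_j+a\sum_{j=2}^k|x_j-x_{j-1}|\Big\}.
\end{equation}
Let $x_k$ be the leftmost minimizer of $f_k$. Given $x_{j+1}$, let $x_j$
be the leftmost local minimizer of $f_j$ such that
$f_j(x_{j+1})=f_j(x_j)+a|x_{j+1}-x_j|$. Such a point exists because
$f_j$ is piecewise linear with slopes $\pm a$. Each local minimum is the
apex of one of the cones defining $f_j$. Thus the rule selects a chain
in the first model and a minimizer of~\eqref{eq:layer} in the second. It
uses only $(f_j)$, so $(U_k,V_k)$ has the same law in both.

Work in the second model, and put $H_k:=U_k-aV_k=\sum_je_j$. For
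$\theta\in(0,1)$, restricting~\eqref{eq:layer} to $x_j\leq\theta$ cannot
lower the minimum. The map $(x,e)\mapsto(x/\theta,\theta e)$ preserves
area. So the restricted minimum has the law of the unrestricted minimum
of $\theta^{-1}\sum e_j+\theta a\sum|x_j-x_{j-1}|$. It follows that
\[
\E[H_k]+a\E[V_k]\leq\theta^{-1}\E[H_k]+\theta a\E[V_k].
\]
Dividing by $1-\theta$ and letting $\theta\to1$ gives
$a\E[V_k]\leq\E[H_k]$, which is the claim.

By the definition of $\Phi$, we have $U_k/k\to1/\Phi(a)$ almost surely.
By~\eqref{eq:layer}, $U_k$ is stochastically at most $ka$ plus a sum of
$k$ unit exponentials, so the convergence also holds in mean.
Equation~\eqref{eq:layer} then shows that $1/\Phi$ is concave and
nondecreasing.

The Logan--Shepp and Vershik--Kerov theorem (see~\cite{AD}) states that
the longest increasing path through Poisson points in a square, with
mean number of points $n$, has mean size $(2+o(1))\sqrt n$. Here the
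points that can lie on a chain from $(1/2,0)$ to $(1/2,\ell)$, ignoring
the walls, fill a rhombus of area $\ell^2/(2a)$. A linear map turns it
into such a square. Rhombi with $\ell=a$ can be stacked inside the
strip, and $[0,1]\times[0,\ell]$ lies in a rhombus of length $\ell+a$.
These two comparisons give $\Phi(a)\sim\sqrt{2/a}$. Finally, $1/\Phi$ is
concave, nondecreasing and unbounded, so it is strictly increasing.
\end{proof}

\subsection{The Gain from Leaving the Deadline}

\begin{theorem}[Value of leaving the deadline]\label{thm:gap}
Let $v\geq1$ and $\lambda,W>0$, and define
\[
\gamma:=\begin{cases}2/\sqrt{1+v},&1\leq v\leq2,\\
v/\sqrt{v^2-1},&v\geq2.\end{cases}
\]
Then
\[
\Finf\geq\Phi(\lambda W/\gamma)>\Phi(\lambda W)=\Fcap(\mathrm{NCLP}).
\]
If $v\geq2$, then the first inequality is an equality.
\end{theorem}

\begin{proof}
A diagonal move with $|\Delta x|=\gamma\Delta u$ can be made with excess
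at most $\Delta u/(1+v)$. Indeed, \eqref{eq:cone} holds with equality
for $\Delta t=\frac{v+2}{v+1}\Delta u$ when $v\leq2$, and for
$\Delta t=\frac{v^2}{v^2-1}\Delta u\leq\frac{v+2}{v+1}\Delta u$ when
$v\geq2$.

Follow the chain of Lemma~\ref{lem:idle}, making all horizontal
displacements by diagonal moves and descending otherwise. The diagonal
moves advance the label by $V_k/\gamma$ in total. We obtain a plan on
$[0,U_k]$ with reward at least $k$ and excess at most
\[
\xi_k:=\frac{2V_k/\gamma-U_k}{1+v},\qquad\text{where }\E[\xi_k]\leq0
\text{ and }|\xi_k|\leq U_k.
\]
Fix $\mu\geq0$ and $\delta>0$, and let
$\ell=(1+\delta)k/(\lambda\Phi(\lambda W/\gamma))$. Since $U_k/k$
converges in mean,
\[
g_\ell(\mu)\geq\E\big[(k-\mu\xi_k)\mathbf{1}_{\{U_k\leq\ell\}}\big]
\geq k-o(k).
\]
Letting $k\to\infty$ and then $\delta\to0$ gives
$\Lambda(\mu)\geq\lambda\Phi(\lambda W/\gamma)$ for every $\mu$. This
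proves the first inequality. The second holds because $\gamma>1$.

For $v>1$, maximizing over $\Delta t$ in~\eqref{eq:cone} shows that
every feasible displacement has $|\Delta x|\leq v\Delta u/\sqrt{v^2-1}$.
So for $v\geq2$ the demands of any plan form a $\gamma$-chain, and
$m\leq\Lambda(0)\leq\lambda\Phi(\lambda W/\gamma)$.
\end{proof}

\begin{corollary}[Suboptimality of deadline policies]
Fix $v\geq1$ and $\lambda,W>0$. Then
\[
\lim_{L\to+\infty}\frac{\Fcap(\mathrm{TC})}{\Fcap(\mathrm{NCLP})}
\geq\frac{\Phi(\lambda W/\gamma)}{\Phi(\lambda W)}>1.
\]
As $\lambda W\to+\infty$, the middle expression tends to $\sqrt\gamma$.
This limit is $2^{1/4}\approx1.189$ at $v=1$ and
$(4/3)^{1/4}\approx1.075$ at $v=2$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:gap} with
Lemma~\ref{lem:idle}.
\end{proof}

For $v\geq2$, a quadratic terminal cost gives a weaker order in $vW/L$
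with a much smaller constant. It requires only the number $m$, and not
the function $\Lambda$.

\begin{theorem}[A bound with a small constant]\label{thm:simple}
If $v\geq2$ and $L\geq16vW$, then there is a causal policy $P$ with
\[
\Fcap(P)\geq\Big(1-\frac43\sqrt{\frac{vW}{L}}\Big)\Finf .
\]
\end{theorem}

\begin{proof}
Use the iterations of the TC policy with the new values
\[
\ell=\sqrt{WT},\quad z_0=\ell+W,\quad z_1=T,\quad
\Psi(z)=\tfrac{\kappa}{2}\max\{z-z_0,0\}^2,
\]
where $\kappa=2(1+v)m/T$. Put $\delta=\ell/(1+v)$, and replace step~2 as
follows. If $z>T-\delta$, descend. Otherwise take a plan attaining
$G_I(\Psi'(z))$ whose segments are traveled in least time. Since
$v\geq2$, each such segment has $|\Delta t-\Delta u|\leq\Delta u/(1+v)$,
also after slowing. The lag thus changes by at most $\delta$ during the
plan, and the policy is feasible. It is causal because $z\geq\ell+W$.

If $z\leq T-\delta$, then~\eqref{eq:mean} with $\omega=0$ gives
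\[
\E[J]\geq m\ell-\kappa\delta^2/2\geq m\ell\big(1-\ell/(3T)\big).
\]
If $z>T-\delta$, then $J\geq\kappa(T-2\delta-z_0)\delta\geq m\ell$,
because $2\delta+z_0\leq T/2$. Summing as in Theorem~\ref{thm:main}, the
capture rate is at least
\[
\frac{m\ell}{\ell+W}\Big(1-\frac{\ell}{3T}\Big)
\geq m\Big(1-\frac W\ell-\frac{\ell}{3T}\Big)
=m\Big(1-\frac43\sqrt{\frac WT}\Big).\qedhere
\]
\end{proof}

\begin{remark}[Bound comparison]
For $v=2$, $L\geq400vW$ and $\lambda W$ large enough, the causal policy
of Theorem~\ref{thm:simple} already captures more than the NCLP policy,
since $\frac{14}{15}(4/3)^{1/4}>1$. In short environments
\eqref{eq:old} can be larger than our bounds, and one may run whichever
policy has the best guarantee.
\end{remark}

\section{Demand Speed Below the Vehicle Speed}\label{sec:slow}

For slow demands, Theorem~\ref{thm:main} gives asymptotic optimality
even in a rectangle of fixed size.

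\begin{corollary}[Slow demands]
Fix $W$ and $L$. Let $v\to0^+$, and let $\lambda$ vary so that
$v^3\lambda\to0$. Then
\[
\frac{\Fcap(\mathrm{TC})}{\sup_P\Fcap(P)}\to1,
\]
where the supremum is over all causal and non-causal policies.
\end{corollary}

\begin{proof}
For $v\leq1/2$, the quantity $CvW/L$ is at most an absolute constant
times $(W/L)\sqrt{v^2+v^3\lambda W}$, which tends to zero.
\end{proof}

\begin{remark}[Comparison with the TMHP-fraction policy]
The slow-demand policy of~\cite{SBB}, called the TMHP-fraction policy,
has the asymptotic lower bound
$\min\{1,1/(\beta_{\mathrm{TSP}}\sqrt{v\lambda W})\}$, with
$\beta_{\mathrm{TSP}}\approx0.712$. This bound stays away from zero
exactly when $v\lambda W$ is bounded. The corollary covers that whole
regime, and replaces the factor $2\beta_{\mathrm{TSP}}\approx1.42$
of~\cite[Remark~V.3]{SBB} by $1$. It does not cover arrival rates of
order $v^{-3}$ or larger in a fixed rectangle.
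\end{remark}

\section{Conclusions}

For every demand speed, and for fixed $\lambda$ and $W$, we have given a
causal policy whose relative loss against all non-causal motions is
$O(vW/L)$. For $v\geq1$, the limiting optimum strictly exceeds what can
be achieved on the deadline. For $v\geq2$, it equals the capture
fraction of a non-causal deadline vehicle of speed $v/\sqrt{v^2-1}$.

Several questions remain. We have not optimized $C$, and we do not know
whether it can be made independent of $v$ and $\lambda W$, or whether
the order $vW/L$ is the best possible. It would also be useful to
evaluate $\Finf$ for $v<2$, and to extend the pricing of height to teams
of vehicles.

\end{document}
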